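# A SHORT PROOF OF LOCAL SUPERLINEAR CONVERGENCE OF SEMISMOOTH NEWTON METHODS FOR CONTROL OF THE WAVE EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex linear-quadratic control problems for the wave equation, with box constraints and a positive $L^2$ control cost, are considered on bounded domains that are convex or of class $C^2$. Kröner, Kunisch, and Vexler showed that the semismooth Newton method converges locally superlinearly for distributed control, for Neumann control, and, under strong damping, for Dirichlet control. A short self-contained proof of this result is given. The error after one step is estimated directly. The smoothing property is derived for all three control actions from one scalar energy inequality and one Hölder estimate. No calculus of Newton derivatives, fractional Sobolev spaces, or interpolation theory is used, and the bounds need only be square integrable. A one-dimensional example shows that for undamped Dirichlet control the iteration can cycle arbitrarily close to the solution.

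**Key words.** semismooth Newton methods, primal-dual active set strategy, wave equation, control constraints, superlinear convergence

**AMS subject classifications.** 49M15, 49J20, 35L05

## 1. Introduction

This paper is concerned with semismooth Newton methods for problems of the form

$$
\text{Minimize}\quad j(u)=\mathcal G(S(u))+\frac\alpha2\|u\|_{L^2(\omega)}^2,\qquad u\in L^2(\omega),\quad u_a\le u\le u_b, \tag{1.1}
$$

where $S$ is the solution operator of a wave equation. Throughout, $\alpha>0$, the bounds $u_a\le u_b$ belong to $L^2(\omega)$, and $\mathcal G$ is a continuous quadratic functional on $L^2(Q)$ with $\mathcal G''\ge0$.

Here $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$, where $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded domain that is convex or of class $C^2$. The state $y=S(u)$ has initial values $y(0)=y_0$, $y_t(0)=y_1$. For distributed control, $\omega=Q$ and

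$$
y_{tt}-\Delta y=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma. \tag{1.2}
$$

For Neumann control, $\omega=\Sigma$ and

$$
y_{tt}-\Delta y=f\ \text{ in }Q,\qquad \partial_ny=u\ \text{ on }\Sigma. \tag{1.3}
$$

For Dirichlet control with strong damping $\rho>0$, $\omega=\Sigma$ and

$$
y_{tt}-\Delta y-\rho\Delta y_t=f\ \text{ in }Q,\qquad y=u\ \text{ on }\Sigma. \tag{1.4}
$$

The assumptions on $f,y_0,y_1$ are given in (3.6).

The main result of Kröner, Kunisch, and Vexler [6] is that in these three cases the semismooth Newton method converges superlinearly in $L^2(\omega)$ when started close enough to the solution. Their proof has two parts. The abstract part [6, Theorem 2.10] assumes a smoothing property from $L^2$ to $L^r$ with $r>2$. It combines a general Newton theorem, the Newton differentiability of the max-operator, a chain rule, and a uniform bound on inverses. The second part [6, Theorems 4.1, 4.4, 4.8] verifies the smoothing property case by case. For boundary control this relies on fractional space-time trace theorems and interpolation, as in [7], and in the damped case also on four energy estimates.

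Our goal is to prove all four theorems by a shorter route, which rests on two observations.

- At each point, the defect of a Newton step takes one of three values that are known in advance. A small defect must therefore vanish outside a small set. This gives the abstract theorem directly.
- In all three problems, smoothing follows from a bound in the single space $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$, either for the adjoint state or for a gradient formed from it. No fractional time regularity of traces is needed.

The only results on Sobolev spaces and differential equations that we quote are four textbook facts on functions of $x$ alone, listed in Section 3.

The tools are classical, and the contribution lies in their arrangement. The primal-dual active set strategy goes back to [1], and its analysis as a semismooth Newton method to [5, 10]. The idea of exploiting a norm gap by Hölder's inequality on a small exceptional set comes from [5, 10]. Schiela [9] simplified the semismoothness proof by means of a continuity theorem for superposition operators; see also [2], and [11] for a recent globalized method. That simplification concerns the abstract part only. Lemma 2.3(a) below shortens [6, Lemma 2.9], and Lemma 3.1 merges the multipliers of [6, Lemmas 3.5 and 3.7]. Lemma 3.2 is a form of the parabolic embedding in [8, Chapter II, §3], for which we include the brief proof.

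Section 2 treats the abstract problem. Section 3 contains the two estimates and the definition of the state. In Section 4 we deduce convergence for (1.2)–(1.4) and show that the damping in (1.4) cannot be omitted.

## 2. The semismooth Newton method and its active set form

In this section $\omega$ is any space of finite measure, and $S(u)=Lu+\bar y$ with $L\in\mathcal L(L^2(\omega),L^2(Q))$ and $\bar y\in L^2(Q)$. We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the inner product and norm of $L^2(\omega)$, and likewise for other sets. Pointwise statements hold almost everywhere. Put

$$
q(u)=-L^*\mathcal G'(S(u)),\qquad z(u)=\alpha^{-1}q(u),\qquad M=\alpha^{-1}L^*\mathcal G''L .
$$

The gradient of $j$ is $\alpha(u-z(u))$, and

$$
z(v)-z(u)=M(u-v),\qquad (Mh,h)_\omega\ge0 . \tag{2.1}
$$

Since $j$ is continuous and strongly convex, (1.1) has a unique solution $u^*$. With $z^*=z(u^*)$, it is characterized by $(u^*-z^*,v-u^*)_\omega\ge0$ for all admissible $v$. This means that

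$$
u^*=Pz^*,\qquad\text{where }Pz=\min(u_b,\max(u_a,z))
$$

is the pointwise projection onto $[u_a,u_b]$. Newton's method is applied to $\mathcal F(u)=\alpha(u-Pz(u))$, which is the function in [6, (2.5)].

**Assumption 2.1.** *$M$ is bounded from $L^2(\omega)$ to $L^r(\omega)$ for some $r>2$.*

By (2.1), this holds if $q$ is a continuous affine map into $L^r(\omega)$, as is assumed in [6].

**Algorithm 2.2.** Given $u=u_k$, compute $u^+=u_{k+1}$ as follows.

1. Choose a measurable set $\mathcal I$ with
$$\{u_a<z(u)<u_b\}\subset\mathcal I\subset\{u_a\le z(u)\le u_b\}.$$
Let $\chi$ be its characteristic function and $\mathcal A=\omega\setminus\mathcal I$.
2. Solve $\alpha(\mathrm{id}+\chi M)(u^+-u)=-\mathcal F(u)$.

The choice $\mathcal I=\{u_a<z(u)\le u_b\}$ gives the Newton iteration [6, (2.10)]. The largest choice gives the active set method [6, Algorithm 2.11]. By (2.1), step 2 is equivalent to

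$$
u^+=z(u^+)\ \text{ on }\mathcal I,\qquad u^+=Pz(u)\ \text{ on }\mathcal A. \tag{2.2}
$$

This says that $u^+$ minimizes $j$ over the closed affine subspace $\{v: v=Pz(u)\text{ on }\mathcal A\}$. Hence $u^+$ exists and is unique.

We define the *defect* of the step by

$$
R=z^*-u^*\ \text{ on }\mathcal I,\qquad R=Pz(u)-u^*\ \text{ on }\mathcal A .
$$

Let $d(x)$ be the smallest positive number among

$$
1,\qquad |z^*(x)-u^*(x)|,\qquad |u_a(x)-u^*(x)|,\qquad |u_b(x)-u^*(x)| .
$$

The function $d$ is measurable, positive, and independent of $u$ and $\mathcal I$.

**Lemma 2.3.** *For every $u\in L^2(\omega)$ the following hold, with $\|M\|$ the operator norm on $L^2(\omega)$:*

(a) $\|u^+-u^*\|_\omega\le(1+\|M\|)\|R\|_\omega$;

(b) $|R|\le|M(u-u^*)|$;

(c) $|R|\ge d$ *wherever* $R\ne0$.

*Proof.* (a) Let $e=u^+-u^*$. By (2.1) and (2.2) we have $e+Me=R$ on $\mathcal I$ and $e=R$ on $\mathcal A$. Therefore

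$$
\|e\|_\omega^2\le(e+Me,e)_\omega=(R,e)_\omega+(Me,R)_{\mathcal A}\le(1+\|M\|)\|R\|_\omega\|e\|_\omega .
$$

(b) On $\mathcal A$ we have $|R|=|Pz(u)-Pz^*|\le|z(u)-z^*|$. On $\mathcal I$, the value $z(u)$ lies in $[u_a,u_b]$, and $u^*$ is the point of this interval nearest to $z^*$. So $|R|\le|z(u)-z^*|$ there as well. Now use (2.1).

(c) On $\mathcal A$, the value $Pz(u)$ is $u_a$ or $u_b$. Hence at each point $R$ equals $z^*-u^*$, $u_a-u^*$, or $u_b-u^*$. $\square$

**Theorem 2.4.** *Let $\omega$ have finite measure and let Assumption 2.1 hold. There is a nondecreasing function $\eta$ with $\eta(\varepsilon)\to0$ as $\varepsilon\to0$ such that every step of Algorithm 2.2 satisfies*

$$
\|u^+-u^*\|_\omega\le\eta\big(\|u-u^*\|_\omega\big)\,\|u-u^*\|_\omega . \tag{2.3}
$$

*In particular, $u_k\to u^*$ superlinearly in $L^2(\omega)$ if $\|u_0-u^*\|_\omega$ is sufficiently small.*

*Proof.* Let $\varepsilon=\|u-u^*\|_\omega$ and $E=\{R\neq0\}$. If $\varepsilon=0$, then $u^+=u^*$ by (a) and (b), so let $\varepsilon>0$. By (c), at each point of $E$ either $d\le\sqrt\varepsilon$ or $|R|>\sqrt\varepsilon$. Chebyshev's inequality and (b) give

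$$
|E|\le m(\varepsilon):=\big|\{d\le\sqrt\varepsilon\}\big|+\|M\|^2\varepsilon .
$$

Since $d>0$ and $|\omega|<\infty$, $m(\varepsilon)$ decreases to $0$ as $\varepsilon\downarrow0$. By (b) and Hölder's inequality,

$$
\|R\|_\omega\le\|M(u-u^*)\|_{E}\le m(\varepsilon)^{\frac12-\frac1r}\,\|M\|_{\mathcal L(L^2,L^r)}\,\varepsilon . \tag{2.4}
$$

Together with (a), this is (2.3).

Put $\varepsilon_k=\|u_k-u^*\|_\omega$ and suppose that $\eta(\varepsilon_0)<1$. Induction gives $\varepsilon_{k+1}\le\eta(\varepsilon_0)\varepsilon_k$, so $\varepsilon_k\to0$. Hence the factor $\eta(\varepsilon_k)$ in (2.3) tends to zero. $\square$

## 3. On the state equation and its adjoint

Let $V=H^1(\Omega)$ for (1.3) and $V=H^1_0(\Omega)$ otherwise, and set $\rho=0$ for (1.2) and (1.3). We abbreviate $L^2(0,T;X)$ by $L^2(X)$, $C([0,T];X)$ by $C(X)$, and so on. Constants $C$ may depend on $\Omega$, $T$, $\rho$, and the exponent $s$ below.

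We use the following standard facts; see [3, Chapter 4] and [4, Chapters 1–3].

- **(F1)** $H^1(\Omega)\hookrightarrow L^s(\Omega)$, where $s=2n/(n-2)$ if $n\ge3$ and $s\in(2,\infty)$ is arbitrary if $n\le2$.
- **(F2)** For $\varphi\in C^1(\bar\Omega)$ one has $\int_{\partial\Omega}|\varphi|\le C\int_\Omega(|\varphi|+|\nabla\varphi|)$. The space $C^1(\bar\Omega)$ is dense in $H^1(\Omega)$, and the trace is continuous from $H^1(\Omega)$ to $L^2(\partial\Omega)$.
- **(F3)** $L^2(\Omega)$ has an orthonormal basis $(\phi_i)$, with dense span in $V$, such that $(\nabla\phi_i,\nabla v)_\Omega=\mu_i(\phi_i,v)_\Omega$ for all $v\in V$, where $\mu_i\ge0$.
- **(F4)** If $v\in H_0^1(\Omega)$ and $\Delta v\in L^2(\Omega)$, then $v\in H^2(\Omega)$ and $\|v\|_{H^2(\Omega)}\le C\|\Delta v\|_\Omega$.

For $g\in L^2(Q)$ consider the adjoint equation

$$
\zeta_{tt}-\Delta\zeta+\rho\Delta\zeta_t=g\ \text{ in }Q,\qquad\zeta(T)=\zeta_t(T)=0, \tag{3.1}
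$$

with the homogeneous boundary condition belonging to $V$. A weak solution is a function $\zeta\in C(V)\cap C^1(L^2(\Omega))$ with these terminal values such that, for all $v\in V$,

$$
\tfrac{d}{dt}\big[(\zeta_t,v)_\Omega-\rho(\nabla\zeta,\nabla v)_\Omega\big]+(\nabla\zeta,\nabla v)_\Omega=(g,v)_\Omega
$$

in the sense of distributions on $(0,T)$.

**Lemma 3.1.** *Equation (3.1) has a unique weak solution, and*

$$
\|\zeta\|_{C(V)}+\|\zeta_t\|_{C(L^2(\Omega))}\le C\|g\|_Q . \tag{3.2}
$$

*If $\rho>0$ and $V=H_0^1(\Omega)$, then in addition*

$$
\|\zeta\|_{C^1(H^1_0(\Omega))}+\|\zeta\|_{H^1(H^2(\Omega))}\le C\|g\|_Q . \tag{3.3}
$$

*Proof.* By (F3), the weak formulation is equivalent to the equations

$$
\zeta_i''-\rho\mu_i\zeta_i'+\mu_i\zeta_i=g_i,\qquad\zeta_i(T)=\zeta_i'(T)=0
$$

for the coefficients $\zeta_i=(\zeta,\phi_i)_\Omega$ and $g_i=(g,\phi_i)_\Omega$. This proves uniqueness.

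For existence, let $\zeta_i$ solve these equations and put $\mathcal E_i=|\zeta_i'|^2+\mu_i\zeta_i^2$. Then

$$
-\mathcal E_i'+2\rho\mu_i|\zeta_i'|^2=-2g_i\zeta_i'\le(1+\rho\mu_i)|\zeta_i'|^2+\frac{g_i^2}{1+\rho\mu_i}.
$$

Since $|\zeta_i'|^2\le\mathcal E_i$, it follows that

$$
-(\mathcal E_i'+\mathcal E_i)+\rho\mu_i|\zeta_i'|^2\le \frac{g_i^2}{1+\rho\mu_i}.
$$

Multiplying by $e^t$ and integrating up to $T$, we obtain

$$
(1+\rho\mu_i)\Big(\mathcal E_i(t)+\rho\mu_i\int_t^T|\zeta_i'|^2\Big)\le e^T\int_0^Tg_i^2,\qquad 0\le t\le T. \tag{3.4}
$$

Thus every finite sum $\zeta=\sum_{i\in J}\zeta_i\phi_i$ satisfies

$$
\|\zeta_t(t)\|_\Omega^2+\|\nabla\zeta(t)\|_\Omega^2+\rho\|\nabla\zeta_t(t)\|_\Omega^2+\rho^2\int_t^T\|\Delta\zeta_t\|_\Omega^2\le e^T\sum_{i\in J}\int_0^Tg_i^2 .
$$

In view of $\zeta(t)=-\int_t^T\zeta_t$ and (F4), this controls the norms in (3.2) and, for $\rho>0$, those in (3.3). Since $\sum_i\int_0^Tg_i^2=\|g\|_Q^2$, the full series converges in these norms. Its sum is the weak solution and obeys both estimates. $\square$

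From now on let

$$
W=L^\infty(L^2(\Omega))\cap L^2(H^1(\Omega)),\qquad r=3-\frac2s>2 .
$$

**Lemma 3.2.** *Every $v\in W$ satisfies $\|v\|_{L^r(Q)}+\|v\|_{L^r(\Sigma)}\le C\|v\|_W$.*

*Proof.* First let $v\in C^1(\bar\Omega)$. Apply (F2) to $\varphi=|v|^r$, then Hölder's inequality with $\frac{r-2}2+\frac1s+\frac12=1$, and then (F1):

$$
\begin{aligned}
\int_\Omega|v|^r+\int_{\partial\Omega}|v|^r&\le C\int_\Omega|v|^{r-2}\,|v|\,\big(|v|+|\nabla v|\big)\\
&\le C\|v\|_\Omega^{r-2}\|v\|_{L^s(\Omega)}\|v\|_{H^1(\Omega)}\le C\|v\|_\Omega^{r-2}\|v\|_{H^1(\Omega)}^2 .
\end{aligned}
\tag{3.5}
$$

By density and Fatou's lemma, the resulting inequality holds on $H^1(\Omega)$. For $v\in W$, apply it to $v(t)$ and integrate over $t$. $\square$

We now define the state. Concerning the data we assume

$$
f\in L^1(V^*),\qquad y_1\in V^*,\qquad y_0\in L^2(\Omega),\qquad\text{and }\ y_0\in H^1(\Omega)\ \text{ if }\rho>0 . \tag{3.6}
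$$

This includes the data of the existence theorems [6, Theorems 3.1, 3.2, 3.9]. The state is the very weak solution, that is, the function $y\in L^2(Q)$ with

$$
(y,g)_Q=(u,\Lambda g)_\omega+\ell(g)\qquad\text{for all }g\in L^2(Q). \tag{3.7}
$$

Here, with $\zeta$ the solution of (3.1),

$$
\Lambda g=\begin{cases}\zeta&\text{for (1.2)},\\ \zeta|_\Sigma&\text{for (1.3)},\\ -\partial_n(\zeta-\rho\zeta_t)&\text{for (1.4)},\end{cases}
$$

and

$$
\ell(g)=\int_0^T\langle f,\zeta\rangle_{V^*,V}\,dt+\langle y_1,\zeta(0)\rangle_{V^*,V}-(y_0,\zeta_t(0))_\Omega+\rho(\nabla y_0,\nabla\zeta(0))_\Omega .
$$

The last term is absent if $\rho=0$.

Identity (3.7) results from testing the state equation with $\zeta$ and integrating by parts. For (1.3) it is the definition [6, (3.4)]. For (1.4) it is [6, (3.13)], with Green's formula applied to the terms containing $\rho y_0$. For (1.2) it is satisfied by the finite energy solution used in [6].

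## 4. Optimal control problems

We can now prove the main result.

**Theorem 4.1.** *Consider (1.1) under the assumptions of Section 1 and (3.6), governed by (1.2), by (1.3), or by (1.4) with $\rho>0$. Then:*

(i) *For each $u\in L^2(\omega)$ there is a unique state $S(u)\in L^2(Q)$, and $S$ is continuous and affine.*

(ii) *The map $q$ is continuous and affine from $L^2(\omega)$ to $L^r(\omega)$. One may take $r=2+2/n$ if $n\ge3$, and any $r\in(2,3)$ if $n\le2$.*

(iii) *Algorithm 2.2 is well defined. It converges superlinearly in $L^2(\omega)$ to the optimal control $u^*$ whenever $\|u_0-u^*\|_\omega$ is sufficiently small.*

*Proof.* It suffices to show that

$$
\|\Lambda g\|_{L^r(\omega)}\le C\|g\|_Q . \tag{4.1}
$$

Indeed, $\Lambda$ is then bounded from $L^2(Q)$ to $L^2(\omega)$. By (3.2) and (3.6), $\ell$ is a bounded functional, so $\ell(g)=(\bar y,g)_Q$ for some $\bar y\in L^2(Q)$. Hence (3.7) holds exactly when $y=\Lambda^*u+\bar y$. This proves (i), with $L^*=\Lambda$. Consequently $q(u)=-\Lambda\mathcal G'(S(u))$, and (4.1) gives (ii). Theorem 2.4 then gives (iii). It remains to verify (4.1).

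**4.1. Distributed and Neumann boundary control.** By (3.2) we have $\|\zeta\|_W\le C\|g\|_Q$. Lemma 3.2 with $v=\zeta$ yields (4.1) in both cases.

**4.2. Dirichlet control with strong damping.** Put $w=\zeta-\rho\zeta_t$. By (3.3),

$$
\|w\|_{L^\infty(H^1(\Omega))}+\|w\|_{L^2(H^2(\Omega))}\le C\|g\|_Q .
$$

Thus each spatial derivative of $w$ is bounded in $W$ by $C\|g\|_Q$. Since $|\Lambda g|=|\partial_nw|\le|\nabla w|$ on $\Sigma$, Lemma 3.2 applied to these derivatives yields (4.1). This completes the proof of Theorem 4.1. $\square$

**Remark 4.2.** The condition $u_a,u_b\in L^r(\omega)$ imposed in [6] is not needed. The data $f,y_0,y_1$ enter only through $\bar y$, and the proof of (ii) and (iii) works for every $\bar y\in L^2(Q)$. For (1.4) the exponents in (ii) agree with those in [6]. For (1.2) and (1.3) the proofs in [6] give larger exponents, but the theorems there assert, and convergence requires, only some $r>2$.

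**Remark 4.3.** For (1.4), let $p$ solve (3.1) with $g=-\mathcal G'(y)$. Then $q(u)=-\partial_np+\rho\,\partial_np_t$. The second term is dictated by the very weak formulation, although it is omitted in (4.10) of the report version of [6]. The proof above covers both terms.

**4.3. Dirichlet control without damping.** In [6, Section 4.3] a travelling wave is used to show that the smoothing property fails for (1.4) with $\rho=0$. A variant of that example shows that local convergence itself can fail.

Let $\Omega=(0,1)$, $T=\frac12$, $\alpha=\frac14$, $u_b=-u_a=1$, and $\mathcal G(y)=\frac12\|y\|_Q^2$. Take $f=y_0=y_1=0$, so that $u^*=0$. With $u$ extended by zero to negative times, the state is

$$
y(t,x)=u(t-x,0)+u(t-1+x,1).
$$

The two waves do not meet before time $T$. Hence

$$
\|Lu\|_Q^2=\int_\Sigma\big(\tfrac12-t\big)u^2,\qquad\text{and so}\qquad z(u)=-(2-4t)u .
$$

For $0<\delta<\frac14$, let $u_0$ be the characteristic function of $(0,\delta)\times\{0\}\subset\Sigma$. Then $z(u_0)<-1$ on this set and $z(u_0)=0$ elsewhere, so (2.2) gives $u_1=-u_0$. By symmetry, $u_k=(-1)^ku_0$ for all $k$. The iteration therefore cycles, although $\|u_0-u^*\|_\Sigma=\sqrt\delta$ is arbitrarily small.
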